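# A Short Proof of Spectral Detection and Localization for Cubic Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

A change in the cubic part of a density can be detected and localized when its clipped spectral energy is small. This is the main theorem of *Spectral compression for cubic change detection*. We give a shorter, self-contained proof for the same procedure. The condition that places the initial window already forces a fitted direction to keep three quarters of the jump, so no approximation theorem is needed. A single elementary bound on averages then controls validation, permutation power, the anchors and localization. The argument also strengthens the statement. The retention parameter disappears, and the permitted energy is linear rather than quadratic in the balance of the two segments.

## 1 Introduction

Two densities can agree in all moments through degree two and differ in degree three. The difference is then recorded by a symmetric tensor. Anonymous (2026) detects it with three folds of data. The first places a window and fits low-rank directions, the second selects and tests a direction, and the third locates the change. Theorem 4.1 of that paper shows that one spectral condition, together with two sample-size conditions, supports the whole procedure.

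The original proof estimates the tensor in Frobenius norm and converts the error into an angle. It imports hypercontractivity for product ensembles and a weighted sub-Weibull inequality. It then needs a balance lemma for the permutations and a dyadic decomposition for the location error. How much of this does the theorem require?

Two observations remove these steps. First, the window, the fitted direction and the selected direction are all maximizers of noisy objectives. Each is controlled by the fact that

$$\sup|\widehat F-F|\le\delta,\quad \widehat w\in\arg\max\widehat F\quad\Longrightarrow\quad F(\widehat w)\ge\sup F-2\delta. \tag{1}$$

Second, every random quantity to be controlled after the first fold is an average of independent scalars. This includes the permuted statistics, after random swaps within pairs. It suffices to know each average to a fixed fraction of the jump, and one multinomial expansion gives the sample size needed.

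Theorem 4.4 is the resulting guarantee, and Corollary 4.5 recovers the original statement in full. Beyond elementary inequalities, we use only the Hoeffding, matrix Bernstein and Doob inequalities and the Eckart–Young theorem. The original proof uses all four as well.

### 1.1 Related work

The model, procedure and thresholds are due to Anonymous (2026), whose proof is the only earlier one known to us. We keep its uniform pilot event, its bound on the leading singular value, its dyadic rounding of the rank, and its use of (1) for the window and the selection. Null calibration is the standard randomization argument (Hemerik and Goeman, 2018). Learned projections also appear for sparse mean changes (Wang and Samworth, 2018) and for moment tensors (Luo et al., 2026), with different procedures and assumptions.

Our probabilistic devices are known, and the contribution is the reduction of the theorem to them. The polynomial moment bound is a Bonami-type induction (see O'Donnell, 2014), run with a smoothness inequality found in Rio (2009). Bounding a moment of a sum by a product is the method of Latała (1997). Random swaps within pairs are used by Kim et al. (2022), and Anonymous (2026, Lemma D.3) applies them to the mean part of the permuted statistic. Reverse-martingale bounds for sample means are classical; see Ramdas and Manole (2023). Hore and Ramdas (2026, Lemma B.1) use a second-moment version in changepoint localization.

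## 2 Cubic features and the three-fold procedure

Let $X_1,\dots,X_n\in[-1,1]^d$ be independent, with density $f_0$ through index $\eta$ and $f_1$ afterwards. Densities are taken relative to the uniform probability measure $\mu$ and satisfy $f_0,f_1\le L$. In particular $L\ge1$.

The orthonormal Legendre polynomials satisfy $|\phi_k|\le\sqrt{2k+1}$. Hence the products $\psi_\alpha(x)=\prod_j\phi_{\alpha_j}(x_j)$ with $|\alpha|\le3$ are bounded by $b_0=3\sqrt3$. Put $p=d+1$ and $q=\binom{d+3}{3}$. Let $E_\alpha\in(\mathbb R^p)^{\otimes3}$ be the unit tensor with equal positive entries on the index triples containing $3-|\alpha|$ zeros and $\alpha_j$ copies of each $j$, and zero entries elsewhere. The $E_\alpha$ are an orthonormal basis of the symmetric tensors. Define

$$H(x)=\sum_{|\alpha|\le3}\psi_\alpha(x)E_\alpha,\qquad D=\mathbb E_{f_1}H-\mathbb E_{f_0}H,\qquad \kappa=\|D\|_{\rm F}.$$

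We identify a tensor with its $p\times p^2$ unfolding and write $\sigma_1\ge\dots\ge\sigma_p$ for the singular values of $D$. If $\operatorname{Sym}$ is the orthogonal projection onto symmetric tensors, then every tensor $W$ satisfies

$$\mathbb E_\mu\langle H,W\rangle^2=\|\operatorname{Sym}W\|_{\rm F}^2\le\|W\|_{\rm F}^2. \tag{2}$$

Let $n=3N$. Fold $b\in\{0,1,2\}$ consists of $X_{3(i-1)+b+1}$, $1\le i\le N$, and changes after $\tau_b=\lfloor(\eta+2-b)/3\rfloor$ observations. The $\tau_b$ differ by at most one, and $|3\tau_b-\eta|\le2$. Fix $h\ge16$ divisible by eight. The segment condition is

$$\beta N\ge2h,\qquad\text{where }\ \beta=\min_b\min(\tau_b,N-\tau_b)/N\le\tfrac12 .$$

Within a fold, let $\overline H_{(s,t]}$ be the average of $H$ over the indices in $(s,t]$, and put

$$Y^t_{s,e}=\sqrt{\frac{(t-s)(e-t)}{e-s}}\,\bigl(\overline H_{(t,e]}-\overline H_{(s,t]}\bigr).$$

If the fold changes at $\tau$, then

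$$\mathbb EY^t_{0,N}=a(t)D,\qquad a(t)=\sqrt{\frac{t(N-t)}N}\,\min\Bigl\{\frac\tau t,\frac{N-\tau}{N-t}\Bigr\}, \tag{3}$$

$$\mathbb EY^t_{t-h,t+h}=\sqrt{h/2}\,\bigl(1-|t-\tau|/h\bigr)D\qquad\text{for }|t-\tau|\le h. \tag{4}$$

Fix $\alpha_0,\delta_P,\delta_V,\delta_A,\delta_C\in(0,1)$. With $M_0=6(N+1)$ and $x_P=\log\{2M_0(p+p^2)/\delta_P\}$, set

$$U=\sqrt{2L(q/p)x_P}+\frac{4b_0\sqrt q}{3\sqrt h}x_P,\qquad U'=b_0\sqrt{2\log(4qM_0/\delta_P)},\qquad \ell=\frac{16\sqrt2\,U}{15\sqrt h}.$$

The pilot norm and the clipped energy are

$$\Psi(Y)=\max\Bigl\{\frac{\|Y\|_{\rm op}}{U},\ \max_\alpha\frac{|\langle Y,E_\alpha\rangle|}{U'}\Bigr\},\qquad \mathcal E=\sum_{j=1}^p\min\{\sigma_j^2,8\ell^2\}.$$

Each of the three cyclic orderings of the folds runs the following steps, one on each fold. Ties are broken by fixed rules.

1. **Pilot.** Let $c$ maximize $\Psi(Y^t_{0,N})$ over integers $t\in[h,N-h]$. Build directions $V_1,\dots,V_J$ of Frobenius norm at most one from this fold. For every power of two $r=1,2,4,\ldots\le p$ and for $r=p$, they include the rank-$r$ truncated SVD of $Y^c_{c-h,c+h}$, symmetrized and, if nonzero, normalized.

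2. **Validation.** For a direction $V$, let $z_1,\dots,z_{2h}$ be the values of $\langle H,V\rangle$ on $(c-h,c+h]$. For a permutation $\pi$, put
$$T^\pi(V)=\frac1h\sum_{i=1}^h\bigl(z_{\pi(h+i)}-z_{\pi(i)}\bigr),\qquad S^\pi=\max_j|T^\pi(V_j)|.$$
Let $\widehat V$ maximize $T^{\rm id}$ over $\{\pm V_j\}$. Draw independent uniform permutations $\pi_1,\dots,\pi_R$ and set $\widehat p=(1+\#\{i:S^{\pi_i}\ge S^{\rm id}\})/(R+1)$.

3. **Refinement.** Let $Z_i$ be the values of $\langle H,\widehat V\rangle$. Let $\widehat y_0,\widehat y_1$ be their averages on the anchors $(c-h,c-h/2]$ and $(c+h/2,c+h]$. Let $\widehat t$ minimize
$$Q(t)=\sum_{c-h/2<i\le t}(Z_i-\widehat y_0)^2+\sum_{t<i\le c+h/2}(Z_i-\widehat y_1)^2,\qquad |t-c|\le h/2 .$$

The test rejects if some ordering has $\widehat p\le\alpha_0/3$. The estimate $\widetilde\eta$ is the median of the three values $3\widehat t$. The original description subtracts the constant feature from $H$ and multiplies $T^\pi$ by $\sqrt{h/2}$. Neither operation affects the output.

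## 3 Spectral energy, the window and the direction

Call the pilot fold *regular* if $\Psi(Y-\mathbb EY)\le1$ for all the contrasts $Y=Y^t_{0,N}$ and $Y=Y^t_{t-h,t+h}$ with $h\le t\le N-h$. Put

$$\xi=\frac{\beta h}{32N}\le\frac{\beta^2}{64}\le\frac1{256}.$$

An energy fraction $\xi$ is enough to place the window. Because $\xi$ is automatically small, it also supplies the direction.

**Lemma 3.1 (One condition for both pilot outputs).** *Suppose $\kappa>0$, $\mathcal E\le\xi\kappa^2$, and the pilot fold is regular, with change at $\tau$. Then $|c-\tau|\le h/4$ and $\max_j\langle D,V_j\rangle\ge3\kappa/4$.*

*Proof.* Let $\zeta=16U^2/h\le8\ell^2$ and $r_0=\#\{j:\sigma_j^2>\zeta\}$. Then

$$r_0\zeta+\sum_{j>r_0}\sigma_j^2=\sum_j\min\{\sigma_j^2,\zeta\}\le\xi\kappa^2. \tag{5}$$

Since $\xi<1$, we have $r_0\ge1$. Each minimum is therefore at least $\zeta\sigma_j^2/\sigma_1^2$. Summing gives $\zeta\le\xi\sigma_1^2$, so $\Psi(D)\ge\sigma_1/U\ge4/\sqrt{h\xi}$.

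*The window.* For $t\le\tau$, formula (3) gives

$$\frac{a(t)^2}{a(\tau)^2}=\frac{t(N-\tau)}{\tau(N-t)}\le\frac t\tau\le1-\frac{|t-\tau|}N .$$

The final bound holds for $t\ge\tau$ by reflection. Also $a(\tau)^2\ge\beta N/2$. The score $\Psi(Y^t_{0,N})$ is within one of $a(t)\Psi(D)$, so $\sqrt{1-x}\le1-x/2$ and (1) yield

$$\sqrt{\frac{\beta N}2}\,\frac{|c-\tau|}{2N}\le a(\tau)-a(c)\le\frac2{\Psi(D)}\le\frac{\sqrt{h\xi}}2 .$$

Thus $|c-\tau|\le\sqrt{2Nh\xi/\beta}=h/4$.

*The direction.* By (4), the contrast $Y=Y^c_{c-h,c+h}$ satisfies $\|Y-aD\|_{\rm op}\le U$ for some $a\ge\sqrt{h/8}$. Hence $\|Y/a-D\|_{\rm op}\le\sqrt{\zeta/2}<\sigma_1$, and in particular $Y\ne0$.

Choose a fitted rank $r\in[r_0,2r_0]$. Let $\mathcal W$ be the set of matrices of rank at most $r$ and unit Frobenius norm. These have nuclear norm at most $\sqrt r$, so (5) gives

$$\sup_{W\in\mathcal W}|\langle Y/a-D,W\rangle|\le\sqrt{r_0\zeta}\le\sqrt\xi\,\kappa .$$

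By Eckart–Young, the inner product with a nonzero matrix is maximized over $\mathcal W$ by its normalized rank-$r$ truncated SVD. Call this maximizer $\widehat W$ for $Y$. For $D$ the maximum is $(\sum_{j\le r}\sigma_j^2)^{1/2}\ge\kappa\sqrt{1-\xi}$. By (1),

$$\langle D,\widehat W\rangle\ge\kappa\bigl(\sqrt{1-\xi}-2\sqrt\xi\bigr)\ge3\kappa/4 .$$

Symmetrizing $\widehat W$ preserves this inner product and does not increase the norm. Renormalizing therefore gives a library direction with at least the same jump. ∎

## 4 From one bound on averages to inference

We need three probability estimates, all proved in Appendix A. Write $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

**Lemma 4.1 (Pilot noise).** *Each fold is regular with probability at least $1-\delta_P/3$.*

**Lemma 4.2 (Moments of a projection).** *If $\|V\|_{\rm F}\le1$ and $X$ has density at most $L$, then $\|\langle H(X),V\rangle\|_k\le\sqrt L\,(15k)^{3/2}$ for all $k\ge2$.*

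Consequently, if $W$ is one projected observation or the difference of two, centered or not, then

$$\|W\|_k\le\nu k^{3/2}\quad(k\ge2),\qquad \nu=4\cdot15^{3/2}\sqrt L. \tag{6}$$

For $\kappa>0$, define a tolerance and a sample size by

$$\varepsilon=\frac\kappa{16},\qquad m(x)=\Bigl\lceil C_0\Bigl(\frac{Lx}{\kappa^2}+\frac{\sqrt L\,x^{3/2}}\kappa\Bigr)\Bigr\rceil ,$$

where $C_0\ge1$ is a universal constant fixed in Appendix A.3.

**Lemma 4.3 (Accurate averages).** *Let $W_1,W_2,\dots$ be independent, centered and satisfy (6), with running averages $\overline W_v$. If $x\ge1$ and $m\ge m(x)$, then $\mathbb P(|\overline W_m|\ge\varepsilon)\le e^{-x}$. If the $W_i$ are also identically distributed, then*

$$\mathbb P\bigl(|\overline W_v|\ge\varepsilon\text{ for some }v\ge m\bigr)\le e^{-x}.$$

The validation requirement, the anchor requirement and the localization radius are three values of the same function $m$. Set

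$$x_V=\log\frac{12J(R+1)}{\delta_V},\qquad x_A=\log\frac{12}{\delta_A},\qquad x_C=\log\frac6{\delta_C}.$$

**Theorem 4.4 (Detection and localization at the full jump).** *In the setting of Section 2, suppose $\kappa>0$, $3/(R+1)\le\alpha_0$, and*

$$\mathcal E\le\frac{\beta h}{32N}\,\kappa^2,\qquad h\ge m(x_V),\qquad h\ge2m(x_A). \tag{7}$$

*Then the test rejects with probability at least $1-\delta_P-\delta_V$. With probability at least $1-\delta_P-\delta_V-\delta_A-\delta_C$, it rejects and $|\widetilde\eta-\eta|\le3m(x_C)$. For iid observations with any law, it rejects with probability at most $\alpha_0$, and this needs no signal or density condition.*

*Proof.* Fix one ordering and condition on a regular pilot fold. By Lemma 3.1, some $V_j$ has jump at least $12\varepsilon$, and the change in each fold lies within $h/4+1\le h/2$ of $c$.

*Validation.* By (4), $\mathbb ET^{\rm id}(V)=\theta\langle D,V\rangle$ for some $\theta\ge1/2$ that does not depend on $V$. The error $T^{\rm id}(V_j)-\theta\langle D,V_j\rangle$ is an average of $h$ independent centered differences.

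Now let $\pi$ be uniform. Swapping each pair $\pi(i),\pi(h+i)$ according to an independent fair coin leaves $\pi$ uniform. Thus $T^\pi(V_j)$ has the law of

$$\frac1h\sum_{i=1}^hs_i\bigl(z_{\pi(h+i)}-z_{\pi(i)}\bigr),$$

where the $s_i$ are independent fair signs. Given $\pi$, these summands are independent, centered and satisfy (6), wherever the change lies.

Apply Lemma 4.3 to all $J(R+1)$ averages. Outside an event of probability $J(R+1)e^{-x_V}\le\delta_V/3$, each is smaller than $\varepsilon$ in absolute value. Then $S^{\rm id}\ge5\varepsilon$ and every $S^{\pi_i}<\varepsilon$. Hence $\widehat p=1/(R+1)$ and the test rejects. Moreover, (1) gives

$$\langle D,\widehat V\rangle\ge12\varepsilon-2\varepsilon/\theta\ge8\varepsilon .$$

*Refinement.* Condition also on such a validation outcome, and let $\tau$ be the change in the third fold. The $Z_i$ are iid on each side of $\tau$, with means $y_0,y_1$ satisfying $y_1-y_0\ge8\varepsilon$. Since $|c-\tau|\le h/2$, the search range contains $\tau$ and the anchors lie on opposite sides of it.

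Apply Lemma 4.3 to the two anchors and to the two sequences running away from $\tau$. Outside an event of probability $2e^{-x_A}+2e^{-x_C}\le(\delta_A+\delta_C)/3$, the following averages are all within $\varepsilon$ of their means: $\widehat y_0$, $\widehat y_1$, and the averages over $(\tau,\tau+v]$ and $(\tau-v,\tau]$ for every available $v\ge m(x_C)$.

Take such a $v$ with $\tau+v$ in the search range, and let $\overline Z$ be the average over $(\tau,\tau+v]$. It is within $2\varepsilon$ of $\widehat y_1$ and at least $6\varepsilon$ from $\widehat y_0$. Therefore

$$Q(\tau+v)-Q(\tau)=v\bigl\{(\overline Z-\widehat y_0)^2-(\overline Z-\widehat y_1)^2\bigr\}>0 .$$

The same argument applies to $\tau-v$. Thus $|\widehat t-\tau|\le m(x_C)-1$, which gives $|3\widehat t-\eta|\le3m(x_C)$.

Integrate these conditional bounds, add the failure probability from Lemma 4.1, and sum over the three orderings. When all three estimates satisfy the bound, their median does too. This proves the power and localization claims.

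*Size.* Under an iid law, condition on an arbitrary pilot fold. Reordering the validation window by a further independent uniform permutation $\pi_0$ preserves its law, and $\pi_0,\pi_0\pi_1,\dots,\pi_0\pi_R$ are independent and uniform. Hence $S^{\rm id},S^{\pi_1},\dots,S^{\pi_R}$ are exchangeable.

Define the rank of an entry as the number of entries at least as large. At most $k$ entries have rank at most $k$, and $S^{\rm id}$ has rank $(R+1)\widehat p$. Thus $\mathbb P(\widehat p\le\alpha_0/3)\le\alpha_0/3$. A union bound over the orderings finishes the proof. ∎

**Corollary 4.5 (Theorem 4.1 of Anonymous, 2026).** *There is a universal constant $C$ with the following property. Let $\kappa>0$, $0<\rho<1$, $g=\kappa\sqrt{1-\rho^2}$ and $\nu_L=C\max(1,\sqrt L)$. Suppose $3/(R+1)\le\alpha_0$ and*

$$\mathcal E\le\min\Bigl\{\frac{\rho^2}4,\frac{4\beta^2h}{225N}\Bigr\}\kappa^2,$$

$$\sqrt h\,g\ge8C\nu_L\bigl(\sqrt{x_V}+x_V^{3/2}/\sqrt h\bigr)+4\kappa\sqrt{x_V},\qquad C\nu_L\bigl(\sqrt{2x_A/h}+2x_A^{3/2}/h\bigr)\le g/16 .$$

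*Then all conclusions of Theorem 4.4 hold, with localization radius $C\{\nu_L^2x_C/g^2+\nu_Lx_C^{3/2}/g+1\}$.*

*Proof.* Take any $C\ge3C_0$. Since $\beta\le1/2$, we have $4\beta^2/225\le\beta/32$, which gives the energy condition in (7). Since $g\le\kappa$ and $\nu_L\ge\sqrt L$, the other two hypotheses give

$$h\ge4C_0Lx/\kappa^2\quad\text{and}\quad h\ge4C_0\sqrt L\,x^{3/2}/\kappa\qquad\text{for }x\in\{x_V,x_A\}.$$

As $h/2$ is an integer, $m(x)\le h/2$ for both values. Finally, $3m(x_C)$ is at most the stated radius. ∎

## 5 Discussion

The inference steps need only a constant fraction of the jump, and the window condition already provides it. This is why $\rho$ can be removed. Theorem 4.4 also enlarges the permitted energy by a factor of at least $225/(128\beta)$. The table lists the steps that have been replaced.

| Step | Anonymous (2026) | Present proof |
|---|---|---|
| Fitted direction | Frobenius error bound and angle inequality | Inequality (1) |
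| Matrix variance | Two partial-trace identities | One count |
| Scalar tails | Imported from Mossel et al. (2010) and Kuchibhotla and Chakrabortty (2022) | One induction and one expansion |
| Permutation power | Mean–noise split and a balance lemma | Lemma 4.3 on signed differences |
| Localization | Tail integration, then Doob's inequality on each dyadic shell | Lemma 4.3, with one use of Doob's inequality |

The original paper's tensor approximation bounds and its results for dependent observations are separate statements, which we neither use nor reprove. We have not optimized the universal constants.

## References

Anonymous. Spectral compression for cubic change detection. Manuscript under double-blind review, 2026.

Jesse Hemerik and Jelle Goeman. Exact testing with random permutations. *TEST*, 27(4):811–825, 2018.

Rohan Hore and Aaditya Ramdas. Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. *arXiv:2611.07399*, 2026.

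Ilmun Kim, Sivaraman Balakrishnan, and Larry Wasserman. Minimax optimality of permutation tests. *Annals of Statistics*, 50(1):225–251, 2022.

Arun Kumar Kuchibhotla and Abhishek Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Information and Inference*, 11(4):1389–1456, 2022.

Rafał Latała. Estimation of moments of sums of independent real random variables. *Annals of Probability*, 25(3):1502–1513, 1997.

Xiaokai Luo, Chenghao Xu, Haotian Xu, Carlos Misael Madrid Padilla, and Daren Wang. Optimal detection of general moment changes: simultaneous mean and covariance change detection and beyond. *arXiv:2609.36594*, 2026.

Elchanan Mossel, Ryan O'Donnell, and Krzysztof Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171(1):295–341, 2010.

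Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Aaditya Ramdas and Tudor Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. *arXiv:2304.02611*, 2023.

Emmanuel Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22(1):146–163, 2009.

Joel A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

Tengyao Wang and Richard J. Samworth. High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society: Series B*, 80(1):57–83, 2018.

## A Proofs of the probability estimates

### A.1 Pilot noise

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $A_i$ be independent centered $p\times p^2$ matrices with $\|A_i\|_{\rm op}\le K$. If $\sum_i\mathbb EA_iA_i^\top$ and $\sum_i\mathbb EA_i^\top A_i$ have operator norm at most $v$, then

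$$\mathbb P\Bigl(\bigl\|\textstyle\sum_iA_i\bigr\|_{\rm op}>\sqrt{2vx}+2Kx/3\Bigr)\le(p+p^2)e^{-x}.$$

*Proof of Lemma 4.1.* Complete any unit vector $e_1$ to an orthonormal basis of $\mathbb R^p$. The squared norm of $\operatorname{Sym}(e_1\otimes e_j\otimes e_k)$ is $1$, $1/3$ or $1/6$ when $\{1,j,k\}$ has one, two or three elements, respectively. Summing (2) over $j,k$ gives

$$\mathbb E_\mu|H^\top e_1|^2=1+\frac{3(p-1)}3+\frac{(p-1)(p-2)}6=\frac qp .$$

For a unit vector $w\in\mathbb R^{p^2}$, (2) gives $\mathbb E_\mu|Hw|^2\le p\le q/p$. Passing to $f_0$ or $f_1$ costs a factor $L$, and centering only reduces these second moments.

Each contrast in the definition of regularity has weights with sum of squares one and absolute values at most $h^{-1/2}$. Since $\|H\|_{\rm F}\le b_0\sqrt q$, matrix Bernstein applies with $v=Lq/p$ and $K=2b_0\sqrt{q/h}$. The operator error therefore exceeds $U$ with probability at most $\delta_P/(2M_0)$.

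By Hoeffding's inequality, some coefficient error exceeds $U'$ with probability at most $2q\exp\{-U'^2/(2b_0^2)\}=\delta_P/(2M_0)$. A fold has at most $M_0/3$ such contrasts, and a union bound gives the claim. ∎

### A.2 Polynomial moments

*Proof of Lemma 4.2.* For $k\ge2$ and bounded random variables $A,G$ with $\mathbb E(G\mid A)=0$, we have (Rio, 2009)

$$\|A+G\|_k^2\le\|A\|_k^2+(k-1)\|G\|_k^2. \tag{8}$$

To see this, assume $A$ is not almost surely zero, since that case is trivial. The function $\varphi(t)=\|A+tG\|_k^2$ is positive by Jensen's inequality, and $\varphi'(0)=0$. Differentiating twice, dropping a nonpositive term and applying Hölder's inequality gives

$$\varphi''(t)\le2(k-1)\|A+tG\|_k^{2-k}\,\mathbb E\bigl(|A+tG|^{k-2}G^2\bigr)\le2(k-1)\|G\|_k^2 .$$

Taylor's formula now proves (8).

We claim that under $\mu$ every polynomial $F$ of total degree at most $l\le3$ satisfies $\|F\|_k^2\le(15k)^l\|F\|_2^2$. This is clear for constants, and we induct on the number of variables. Write

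$$F=F_0+G,\qquad G=\sum_{i=1}^3\phi_i(x_d)F_i,$$

where the $F_i$ do not involve $x_d$, and $F_1,F_2,F_3$ have degree at most $l-1$. Then $\mathbb E(G\mid F_0)=0$, and Cauchy–Schwarz gives $G^2\le(3+5+7)\sum_{i=1}^3F_i^2$. By (8), the triangle inequality in $L^{k/2}$ and the induction hypothesis,

$$\|F\|_k^2\le\|F_0\|_k^2+15k\sum_{i=1}^3\|F_i\|_k^2\le(15k)^l\sum_{i=0}^3\|F_i\|_2^2=(15k)^l\|F\|_2^2 .$$

Apply the claim to $F=\langle H,V\rangle$, which has $\|F\|_2\le1$ by (2). A density bounded by $L$ multiplies the $L^k$ norm by at most $L^{1/k}\le\sqrt L$. ∎

### A.3 Averages

*Proof of Lemma 4.3.* Choose an even integer $u\in[x,2x]$, and put $\lambda=e^2/(m\varepsilon)$ and $\gamma=eu\lambda\nu$. The ratio $\nu/\varepsilon$ is a universal multiple of $\sqrt L/\kappa$. We can therefore fix a universal $C_0$ so that $m\ge m(x)$ implies

$$m\ge2e^3u^{3/2}\nu/\varepsilon\qquad\text{and}\qquad m\ge6e^6u\,\nu^2/\varepsilon^2 .$$

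These inequalities say exactly that $\gamma\sqrt u\le1/2$ and $6m\gamma^2\le u$.

Expand the $u$th power of the sum. The multinomial coefficient $\binom u{k_1}\binom{u-k_1}{k_2}\cdots$ is at most $\prod_i\binom u{k_i}$, and terms with some $k_i=1$ have mean zero. Hence (6) gives

$$\mathbb E\Bigl(\lambda\sum_{i=1}^mW_i\Bigr)^u\le\Bigl\{1+\sum_{k=2}^u\binom uk(\lambda\nu k^{3/2})^k\Bigr\}^m .$$

Since $\binom uk\le(eu/k)^k$, the $k$th summand is at most $(\gamma\sqrt k)^k\le\gamma^2k\,2^{2-k}$. These bounds sum to at most $6\gamma^2$, so the right side is at most $e^{6m\gamma^2}\le e^u$. Dividing by $e^{2u}$ gives

$$\mathbb E(\overline W_m/\varepsilon)^u\le e^{-u}\le e^{-x}.$$

Markov's inequality proves the first claim.

For iid variables, symmetry gives $\mathbb E(\overline W_v\mid\overline W_{v+1},\overline W_{v+2},\dots)=\overline W_{v+1}$. Thus $(\overline W_v/\varepsilon)^u$, read backwards in $v$, is a nonnegative submartingale ending at $v=m$. By Doob's maximal inequality, it reaches one with probability at most its final expectation $\mathbb E(\overline W_m/\varepsilon)^u\le e^{-x}$. ∎
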